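\documentclass[smallextended,envcountsame]{svjour3}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nullspace}{Ker}
\DeclareMathOperator{\wid}{width}
\newcommand{\cond}{\kappa_2}
\newcommand{\epstol}{\mathbf{u}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\class}{\mathcal{P}}

\title{A Sharp Trade-off Between Fill-in and Conditioning for Condensed KKT Systems on Tree-like Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fill-in and Conditioning of Condensed KKT Systems}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Condensed-space interior-point methods such as HyKKT and LiftedKKT avoid numerical pivoting by replacing an indefinite Hessian with a positive definite matrix that has the same reduced Hessian. This replacement can square the condition number of the KKT system. We ask whether a better matrix would avoid the loss. We allow every positive definite matrix in the original variables that matches the reduced Hessian within a constant factor, with any sparsity pattern and any diagonal scaling. We construct tree-structured KKT systems with $n$ variables, a bounded number of nonzeros per row, a well-conditioned Jacobian, and condition number $O(1/\lambda)$, where $\lambda$ is the smallest eigenvalue of the reduced Hessian. Every allowed matrix then has either $\Omega(n^2)$ entries in its symbolic Cholesky factor or condition number $\Omega(\lambda^{-2}n^{-\beta})$. Here $\beta>0$ is any prescribed constant and $\lambda$ is any number below a fixed multiple of $n^{-\beta}$. We also give a matching construction. For normalized problems with a well-conditioned Jacobian, bounded treewidth and at most exponential neighborhood growth, the best worst-case condition number with fronts of size $w$ is $\Theta(\lambda^{-1}+\nu\lambda^{-2}w^{-\beta})$. The number $\nu$ bounds the negative curvature, and $\beta$ is an explicit function of the Jacobian's conditioning and the growth rate. Thus, with bounded fronts and unit roundoff $\epstol$, these matrices resolve the reduced curvature of nonconvex problems only down to order $\sqrt{\epstol}$ in the worst case, against order $\epstol$ for convex problems.
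\end{abstract}

\section{Introduction}
Sparse Cholesky factorization runs well on GPUs because its elimination order can be fixed before any numerical value is known. Condensed-space interior-point methods (IPMs) are designed around this fact. They replace the indefinite Karush--Kuhn--Tucker (KKT) system, with Hessian block $K$ and equality Jacobian $G$, by systems with a positive definite matrix. HyKKT~\cite{golub2003,regev2023} uses $K_\gamma=K+\gamma G^\top G$. LiftedKKT~\cite{shin2024} relaxes the equalities and obtains $K_\tau=K+G^\top DG$ with $D$ diagonal.

Pacaud, Shin, Montoison, Schanen and Anitescu~\cite{pacaud2024} analyze both methods and report tenfold speedups on optimal power flow. They identify two costs of condensation. The first is fill-in, which they trace to dense constraints. The second is ill-conditioning, which they find to be benign near a nondegenerate solution. They name reliable convergence below the tolerance $10^{-8}$ as the next goal. Later work lists the precision of condensed systems as an open question~\cite{montoison2025gpu} and regards their conditioning as a basic limitation of IPMs on GPUs~\cite{montoison2025ncl}.

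The matrices $K_\gamma$ and $K_\tau$ are only two choices among many, so the limitation could be an artifact of their formulas. We show that it is not. In the worst case, fill-in and conditioning can only be exchanged for one another, even without dense constraints, and we determine the rate of exchange on tree-like graphs. Three lines of work are closest to ours.

\paragraph{Error analysis of condensed systems.}
The analysis in~\cite{pacaud2024} extends those of M.~Wright~\cite{wright1998} and S.~Wright~\cite{wright2001}. With duality measure $\Xi$ and $\gamma=\Theta(1/\Xi)$, it gives $\cond(K_\gamma)=\Theta(1/\Xi)$ and applies while $\Xi$ is much larger than the unit roundoff. The smallest eigenvalue $\lambda$ of the reduced Hessian is treated as a constant. The dependence on $\lambda$ is the subject of this paper.

\paragraph{Augmented Lagrangian matrices.}
Gould and Simoncini~\cite{gould2010} give a threshold of order $1/\lambda$ above which $\gamma$ makes $K_\gamma$ positive definite. Anstreicher and Wright~\cite{anstreicher2000} show that for $\lambda=0$ even semidefiniteness may be out of reach. It is observed in~\cite{pacaud2024} that HyKKT has trouble when the reduced Hessian is nearly singular. That $\cond(K_\gamma)$ can be of order $\lambda^{-2}$ is an easy consequence of this threshold behavior (\S\ref{sec:conv:discussion}), and we do not claim it as new. Better weights in $G^\top DG$ have been studied for semidefinite $K$~\cite{bradley2022,estrin2016}. All these results concern matrices of a prescribed form.

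\paragraph{Other convexifications.}
The Hessian of Fletcher's penalty function~\cite{fletcher1970} preserves the reduced Hessian, and its penalty threshold does not depend on $\lambda$~\cite[Theorem 4]{estrin2020}. It avoids the squaring, but it contains the projector onto the null space of $G$ and is generally dense. For optimal control, Verschueren et al.~\cite{verschueren2017} preserve both the reduced Hessian and the stagewise sparsity by a Riccati-type recursion. Na and Anitescu~\cite{na2020} bound its output uniformly in the horizon. We know of no published lower bound that covers all positive definite replacements and all sparsity patterns.

\subsection{Contributions}
We normalize the data so that $-\nu I\preceq K\preceq I$ with $\nu\le1$, and the singular values of $G$ lie in $[1-\theta,1+\theta]$ for a fixed $\theta<1$. The KKT matrix then has condition number $O(1/\lambda)$. A \emph{convexification} is a positive definite matrix of the same order as $K$ that agrees with $K$ on $\nullspace(G)$ within a fixed factor. For an integer $b\ge2$, put
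\begin{equation}\label{eq:beta}
  \beta:=\frac{4\log(1/\theta)}{\log b}\;.
\end{equation}
\begin{enumerate}
\item We construct KKT systems on $b$-ary trees for which every convexification has either a symbolic Cholesky factor with $\Omega(n^2)$ entries or condition number $\Omega(\nu\lambda^{-2}n^{-\beta})$ under every diagonal scaling (Theorem~\ref{thm:lower}). This holds for all $\lambda$ below a fixed multiple of $\nu n^{-\beta}$. The same systems have a backward stable QR factorization that costs $O(n)$ operations. For preconditioners with $k$ outlying eigenvalues, a direct sum of such systems gives the same alternative with fronts of size $\Omega(n/(k+1))$ (Proposition~\ref{prop:outliers}).
\item We give an explicit family of convexifications that starts at $K_\gamma$ and attains the bound (Theorem~\ref{thm:upper}). On graphs of bounded treewidth whose balls of radius $r$ have $O(b^r)$ vertices, the best worst-case condition number with fronts of size $w$, for $w$ above a constant, is
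\[
  \Theta\Big(\frac1\lambda+\frac{\nu}{\lambda^2w^\beta}\Big)
\]
(Theorem~\ref{thm:tradeoff}). In particular, for bounded $w$ the matrix of HyKKT is already worst-case optimal up to a constant.
\item For this class, we deduce the smallest $\lambda$ for which definiteness survives worst-case perturbations of the size of the roundoff (Corollary~\ref{cor:precision}). We also exhibit a fixed degenerate nonlinear program whose condensed KKT matrix has condition number $O(1/\Xi)$ along a central path, while every convexification with small fronts has condition number $\Omega(1/\Xi^2)$ (Corollary~\ref{cor:nlp}).
\end{enumerate}
The lower bounds concern matrices assembled in the given variables, up to diagonal scaling. Section~\ref{sec:lower:discussion} describes what they leave open.

\subsection{Notations}
Norms are Euclidean, $\cond(A)=\|A\|\|A^{-1}\|$, and $\|x\|_M^2=x^\top Mx$ for $M\succ0$. Absolute values of vectors and matrices, and inequalities between them, are entrywise. The unit roundoff is $\epstol$. Four parameters are fixed throughout: $\theta\in(0,1)$, an integer $b\ge2$, a number $w_0\ge16b$, and $\alpha\ge1$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on these.

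\section{Convexification of the condensed KKT system}
This section defines the problems we consider, the matrices a method may use, and the measures of fill-in and conditioning.

\subsection{Problem formulation}
After the slacks and the inequality multipliers have been eliminated, an IPM step solves the condensed KKT system~\cite{pacaud2024}
\begin{equation}\label{eq:kkt}
  \mathcal K\begin{bmatrix}d_x\\ d_y\end{bmatrix}
  :=\begin{bmatrix}K&G^\top\\ G&0\end{bmatrix}\begin{bmatrix}d_x\\ d_y\end{bmatrix}
  =\begin{bmatrix}r_1\\ r_2\end{bmatrix}\;.
\end{equation}
The symmetric matrix $K\in\mathbb R^{n\times n}$ is the Hessian of the Lagrangian plus the barrier terms, and $G\in\mathbb R^{m\times n}$ with $m<n$. Let $\graph$ be the graph on the $n$ variables in which $i$ and $j$ are adjacent if $K_{ij}\ne0$ or if both occur in one row of $G$. It is the sparsity graph of $K_\gamma$ and $K_\tau$.

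A \emph{tree decomposition} of a graph attaches a set of vertices, called a bag, to each node of a tree. Every edge must lie in a bag, and the bags containing a given vertex must form a nonempty subtree. We call \emph{width} of the graph the least possible size of the largest bag, that is, the treewidth plus one.

\begin{assumption}\label{hyp:class}
Let $0<\lambda\le1/3$ and $0\le\nu\le1$. The pair $(K,G)$ satisfies:
\begin{itemize}
\item[(a)] Curvature: $-\nu I\preceq K\preceq I$, and $z^\top Kz\ge\lambda\|z\|^2$ for all $z\in\nullspace(G)$.
\item[(b)] Regularity: the $m$ singular values of $G$ lie in $[1-\theta,1+\theta]$.
\item[(c)] Sparsity: $\graph$ has width at most $w_0$, and each of its balls of radius $r$ has at most $w_0b^r$ vertices.
\end{itemize}
\end{assumption}
We write $\class(\lambda,\nu)$ for the set of all such pairs, of any dimension. Any $G$ of full row rank satisfies (b) after multiplication by a scalar, provided $\cond(G)\le(1+\theta)/(1-\theta)$. Any family of graphs with bounded degree and bounded treewidth satisfies (c) for some $b$ and $w_0$.

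Conditions (a) and (b) imply
\begin{equation}\label{eq:condkkt}
  \cond(\mathcal K)=O(1/\lambda)\;.
\end{equation}
Indeed, $\|\mathcal K\|\le3$. Writing $d_x=z+y$ with $z\in\nullspace(G)$ and $y\perp\nullspace(G)$, we get from~\eqref{eq:kkt} that $\|y\|\le\|r_2\|/(1-\theta)$, $\|z\|\le(\|r_1\|+\|y\|)/\lambda$ and $\|d_y\|\le(\|r_1\|+\|d_x\|)/(1-\theta)$.

\subsection{Admissible matrices}
\begin{definition}
An \emph{$\alpha$-convexification} of $(K,G)$ is a symmetric positive definite matrix $M\in\mathbb R^{n\times n}$ such that
\begin{equation}\label{eq:conv}
  z^\top Kz\le z^\top Mz\le\alpha\,z^\top Kz\qquad\text{for all }z\in\nullspace(G)\;.
\end{equation}
It is \emph{exact} if $z^\top Mz=z^\top Kz$ on $\nullspace(G)$.
\end{definition}
Nothing is assumed about how $M$ is computed. When they are positive definite, $K_\gamma$, $K_\tau$, Fletcher's Hessian and the stagewise matrices of~\cite{verschueren2017} are exact convexifications. Adding a regularization $\delta I$ with $0\le\delta\le(\alpha-1)\lambda$ to any of them gives an $\alpha$-convexification. Up to a scalar factor, \eqref{eq:conv} also describes the positive definite blocks for which a constraint preconditioner~\cite{keller2000} has condition number at most $\alpha$ on the null space.

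\subsection{Measures of fill-in and conditioning}
\paragraph{Fill-in.}
Let $\wid(M)$ be the width of the graph of nonzeros of $M$. It equals the front size under the best ordering, that is, the least possible value of the largest column count in the symbolic Cholesky factor~\cite{bodlaender1995}. If $\wid(M)=w$, some ordering gives at most $nw$ entries, and every ordering gives a dense triangle of order $w$. We need a standard separator property (cf.~\cite{robertson1986}).

\begin{lemma}\label{lem:separator}
Let $A$ be a set of $N$ vertices in a graph of width at most $w$, and let $s\ge2$ be an integer. There is a set $S$ of at most $(s-1)w$ vertices whose removal leaves at most $N/s$ vertices of $A$ in each connected component.
\end{lemma}
\begin{proof}
Root a tree decomposition with bags of size at most $w$, and let $V_i$ be the union of the bags at or below node $i$. Choose a lowest node with $|V_i\cap A|>N/s$ and add its bag $B_i$ to $S$. This bag separates $V_i\setminus B_i$ from the rest of the graph. Each component of $V_i\setminus B_i$ lies in $V_j$ for a child $j$ of $i$, so it has at most $N/s$ vertices of $A$. Delete $V_i$ from the graph and from all bags, and repeat while more than $N/s$ vertices of $A$ remain. Each round deletes more than $N/s$ of them, so there are at most $s-1$ rounds.\qed
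\end{proof}

\paragraph{Conditioning.}
A large $\cond(M)$ need not harm a Cholesky factorization, whose accuracy is governed by the condition number after diagonal scaling~\cite{demmel1989}. We therefore state the lower bounds for the smaller quantity
\[
  \omega(M):=\max\Big\{\frac{v^\top Mv}{\bar v^\top M\bar v}\;:\;v\ne0,\ |\bar v|=|v|\Big\}\;.
\]

\begin{lemma}\label{lem:omega}
Let $M\succ0$.
\begin{enumerate}
\item[(i)] For every nonsingular diagonal $\Lambda$, we have $\cond(\Lambda M\Lambda)\ge\omega(M)$.
\item[(ii)] There is a symmetric $\Delta M$ with $|\Delta M|=|M|/\omega(M)$ and $\|\Delta M\|=\|M\|/\omega(M)$ such that $M+\Delta M$ is not positive definite.
\item[(iii)] Passing to a principal submatrix increases neither $\omega$ nor the width.
\end{enumerate}
\end{lemma}
\begin{proof}
The relation $|\bar v|=|v|$ is invariant under $\Lambda$ and implies $\|\bar v\|=\|v\|$. Hence $\omega(M)=\omega(\Lambda M\Lambda)\le\cond(\Lambda M\Lambda)$. For (ii), take a maximizing pair and write $v=\Sigma\bar v$ with $\Sigma$ a diagonal matrix of signs. Then $\Delta M=-\Sigma M\Sigma/\omega(M)$ satisfies $\bar v^\top(M+\Delta M)\bar v=0$. Part (iii) follows by padding vectors with zeros and by deleting vertices from bags.\qed
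\end{proof}

\subsection{Discussion}\label{sec:conv:discussion}
Take $K=\left[\begin{smallmatrix}\lambda&1\\1&0\end{smallmatrix}\right]$ and $G=[\,0\ \ 1\,]$. Then $K_\gamma\succ0$ requires $\gamma>1/\lambda$, and so $\cond(K_\gamma)\ge\gamma/\lambda>\lambda^{-2}$. This example is easily repaired, either by a diagonal scaling or by deleting the off-diagonal entries, which does not change the reduced Hessian. In fact, Fletcher's Hessian repairs every example of bounded size. A general lower bound must therefore come from the global structure of a large problem.

\section{Lower bound on the conditioning}
We build a sparse problem whose reduced Hessian is close to the Laplacian of a complete bipartite graph, after rescaling. A matrix of small width cannot represent such a coupling through the free variables alone. It must pass the coupling through the constrained variables. These carry only a weak copy of the free ones, so they need large coefficients.

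\subsection{A tree-structured instance}\label{sec:instance}
Let $L\ge1$ and $N=b^L$, so that $\theta^{4L}=N^{-\beta}$. Let $0<\nu\le1$ and $\lambda>0$ satisfy
\begin{equation}\label{eq:range}
  288\,\alpha^2\lambda N^\beta\le\nu\,\theta^2(1-\theta^2)\;.
\end{equation}
Define $\sigma,\eta>0$ by $\nu\sigma^2=36\alpha\lambda$ and $\sigma=\eta\,\theta^{2L}$. Then~\eqref{eq:range} gives $\lambda\le1/3$ and
\begin{equation}\label{eq:small}
  \sigma^2\le\eta^2=\frac{36\alpha\lambda N^\beta}{\nu}\le\frac{\theta^2(1-\theta^2)}{8\alpha}\le\frac1{32\alpha}\;.
\end{equation}

\paragraph{Variables.}
The variables are $x=(a,f,p,q)$. Here $a,f\in\mathbb R^N$, and $p=(p_0,\dots,p_{2L})$ and $q=(q_0,\dots,q_{2L})$ have blocks $p_j,q_j$ of dimension $b^{|L-j|}$. We abbreviate $t:=(p+q)/\sqrt2$. Splitting $t$ into two variables is what will defeat diagonal scaling. Since $\sum_jb^{|L-j|}\le4N$, we have $2N\le n\le10N$.

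\paragraph{Constraints.}
For $1\le j\le L$, let $U_j$ be the $b^{L-j}\times b^{L-j+1}$ matrix that sums consecutive groups of $b$ entries and divides by $\sqrt b$. Put $U_{2L+1-j}=U_j^\top$. All these matrices have norm one, and
\[
  U_{2L}\cdots U_1=cc^\top\;,\qquad c:=N^{-1/2}(1,\dots,1)^\top\in\mathbb R^N\;.
\]
The Jacobian gathers $a$ along one tree and scatters the result along another:
\begin{equation}\label{eq:G}
  Gx:=\big(t_0-\eta a,\ \ t_1-\theta U_1t_0,\ \ \dots,\ \ t_{2L}-\theta U_{2L}t_{2L-1}\big)\;.
\end{equation}
Thus $x\in\nullspace(G)$ if and only if $t=Ra$, where $(Ra)_j=\eta\,\theta^jU_j\cdots U_1a$. We have
\begin{equation}\label{eq:R}
  (Ra)_{2L}=\sigma(c^\top a)\,c\;,\qquad\|Ra\|^2\le\frac{\eta^2}{1-\theta^2}\|a\|^2\;.
\end{equation}

\paragraph{Hessian.}
The matrix $K$ is defined by $x^\top Kx:=\frac13Q(x)+\lambda\|x\|^2$, where
\begin{equation}\label{eq:Q}
  Q(x):=\|a\|^2+\|t_{2L}\|^2-2\sqrt\nu\,t_{2L}^\top f+\nu\sigma^2\|f\|^2\;.
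\end{equation}
For $x\in\nullspace(G)$, put $h:=\sqrt\nu\,\sigma f$. By~\eqref{eq:R} and $\|h\|\ge|c^\top h|$,
\begin{equation}\label{eq:reduced}
\begin{aligned}
  Q(x)&=\|a\|^2+\|h\|^2-2(c^\top a)(c^\top h)+\sigma^2(c^\top a)^2\\
      &\ge\|a\|^2-(c^\top a)^2\ \ge\ 0\;.
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:instance}
The pair $(K,G)$ belongs to $\class(\lambda,\nu)$.
\end{proposition}
\begin{proof}
(a) We have $Q(x)=\|a\|^2+\|t_{2L}-\sqrt\nu f\|^2-\nu(1-\sigma^2)\|f\|^2$, so $-\nu\|x\|^2\le Q(x)\le2\|x\|^2$. Hence $-\nu I\preceq K\preceq I$. The bound on $\nullspace(G)$ follows from~\eqref{eq:reduced}.

(b) Write $G=E-F$ with $Ex=t$. Then $EE^\top=I$. As $\eta\le\theta$, we have $\|Fx\|^2\le\theta^2(\|a\|^2+\|t\|^2)\le\theta^2\|x\|^2$. Every singular value of $G$ is therefore within $\theta$ of one.

(c) Form a tree whose nodes are the entries of $a$, $t$ and $f$. Join $t_{j-1}$ to $t_j$ according to the nonzeros of $U_j$, and join $a$ to $t_0$ and $f$ to $t_{2L}$ entry by entry. Root the tree at the single entry of $t_L$. The root has $2b$ children, every other node has at most $b$, and each node carries at most two variables. An edge of $\graph$ stays within a node, joins a parent to a child, or joins two siblings. The bags made of a node and its children thus form a tree decomposition with bags of size at most $4b+2\le w_0$.

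A path in $\graph$ between two nodes must visit every node of the tree path between them, except possibly their lowest common ancestor. A ball of radius $r$ in $\graph$ therefore lies in a tree ball of radius $r+1$. A node has at most $4b^d$ descendants within depth $d$, itself included. Summing over the ancestors of the center, the tree ball has at most $8b^{r+1}$ nodes, which carry at most $16b^{r+1}\le w_0b^r$ variables.\qed
\end{proof}

\begin{remark}\label{rmk:qr}
The system~\eqref{eq:kkt} is easy to solve for this instance. Attach each constraint to the entry of $t$ that it defines. Nonzeros of $\mathcal K$ then join equal or adjacent nodes of the tree, so $\mathcal K^\top\mathcal K$ has width $O(1)$. Sparse Householder QR works within the symbolic Cholesky structure of $\mathcal K^\top\mathcal K$~\cite{george1986}. It gives a backward stable solution in $O(n)$ operations, for a matrix of condition number $O(1/\lambda)$.
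\end{remark}

\subsection{Convexifications with small fronts}
The next lemma supplies two feasible directions whose free parts differ only in signs, but whose curvatures are far apart.

\begin{lemma}\label{lem:test}
Let $S$ be a set of at most $N/(16\alpha)$ variables. Let $g=(a,f,0,0)$ be obtained from $\big(c,\,c/(\sqrt\nu\,\sigma),\,0,\,0\big)$ by setting the entries in $S$ to zero. Let $g'=(a',f',0,0)$ satisfy $|g'|=|g|$ and $|c^\top a'|\le1/2$. Put
\[
  v:=\tfrac1{\sqrt2}(0,0,Ra,Ra)\;,\qquad\bar v:=\tfrac1{\sqrt2}(0,0,Ra,-Ra)\;,\qquad x:=g+v\;,
\]
and define $v',\bar v',x'$ from $g'$ in the same way. Then $x,x',\bar v,\bar v'$ lie in $\nullspace(G)$, and
\begin{equation}\label{eq:test}
\begin{gathered}
  x^\top Kx\le\frac1{16\alpha}\;,\qquad x'^\top Kx'\ge\frac{11}{48}\;,\\
  \max\big(\bar v^\top K\bar v,\ \bar v'^\top K\bar v'\big)\le\frac{\lambda\eta^2}{1-\theta^2}\;.
\end{gathered}
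\end{equation}
\end{lemma}
\begin{proof}
The vectors $x$ and $x'$ have $t=Ra$ and $t=Ra'$, so they lie in $\nullspace(G)$. For $\bar v$ and $\bar v'$, the first two blocks and $t$ vanish. They also lie in $\nullspace(G)$, and $Q$ vanishes on them. The last bound in~\eqref{eq:test} follows from~\eqref{eq:R}, since $\|a'\|=\|a\|\le1$.

Let $s_a$ and $s_f$ be the fractions of entries of $a$ and $f$ that were set to zero, so that $s_a+s_f\le1/(16\alpha)$. Then $\|a\|^2=c^\top a=1-s_a$ and $\|h\|^2=c^\top h=1-s_f$. By~\eqref{eq:reduced} and~\eqref{eq:small},
\[
  Q(x)=s_a+s_f-2s_as_f+\sigma^2(1-s_a)^2\le\frac1{16\alpha}+\frac1{32\alpha}=\frac3{32\alpha}\;.
\]
Moreover $\|a\|^2+\|Ra\|^2\le2\le1/(16\nu\sigma^2)$ and $\|f\|^2\le1/(\nu\sigma^2)$. Hence
\[
  \lambda\|x\|^2\le\frac{17\lambda}{16\nu\sigma^2}=\frac{17}{576\alpha}\le\frac1{32\alpha}\;,
\]
which proves the first bound. Finally, \eqref{eq:reduced} gives $Q(x')\ge\frac{15}{16}-\frac14=\frac{11}{16}$, which proves the second.\qed
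\end{proof}

\begin{theorem}[Dense or ill-conditioned]\label{thm:lower}
Suppose~\eqref{eq:range} holds, and let $(K,G)$ be the pair of \S\ref{sec:instance}. Every $\alpha$-convexification $M$ with $\wid(M)\le N/(16\alpha)$ satisfies
\begin{equation}\label{eq:lower}
  \omega(M)\ge\frac{(1-\theta^2)\,\nu}{(54\alpha\lambda)^2\,N^\beta}\;.
\end{equation}
Consequently, if an $\alpha$-convexification violates~\eqref{eq:lower}, then under every ordering its symbolic Cholesky factor contains a dense triangle of order greater than $n/(160\alpha)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:separator} to the graph of $M$, with $s=2$ and with $A$ the set of $a$-variables. We obtain a set $S$ of size at most $N/(16\alpha)$ whose removal leaves at most $N/2$ of the $a$-variables in each component. Let $g=(a,f,0,0)$ be as in Lemma~\ref{lem:test}.

Each component contributes a number in $[0,1/2]$ to $c^\top a$. Go through the components in turn, giving each one the sign opposite to that of the current signed sum. The sum stays in $[-1/2,1/2]$. Multiplying $g$ on each component by its sign gives a vector $g'$ with $|g'|=|g|$ and $|c^\top a'|\le1/2$. The vector $g$ vanishes on $S$, and $M$ has no nonzero entry between different components. Therefore
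\begin{equation}\label{eq:flip}
  \|g'\|_M=\|g\|_M\;.
\end{equation}

By~\eqref{eq:conv} and~\eqref{eq:test}, we have $\|x\|_M\le1/4$ and $\|x'\|_M\ge\sqrt{11/48}\ge17/36$. The triangle inequality and~\eqref{eq:flip} give
\[
  \tfrac{17}{36}\le\|g'\|_M+\|v'\|_M=\|x-v\|_M+\|v'\|_M\le\tfrac14+\|v\|_M+\|v'\|_M\;.
\]
So at least one of $\|v\|_M$ and $\|v'\|_M$ is at least $1/9$. On the other hand, \eqref{eq:conv} and~\eqref{eq:test} bound both $\|\bar v\|_M^2$ and $\|\bar v'\|_M^2$ by $\alpha\lambda\eta^2/(1-\theta^2)$. Since $|\bar v|=|v|$ and $|\bar v'|=|v'|$,
\[
  \omega(M)\ge\frac{1-\theta^2}{81\,\alpha\lambda\eta^2}\;.
\]
Substituting $\eta^2=36\alpha\lambda N^\beta/\nu$ gives~\eqref{eq:lower}. The last claim follows from $n\le10N$.\qed
\end{proof}

\subsection{Preconditioners with outlying eigenvalues}
A Krylov method can tolerate a few eigenvalues outside $[1,\alpha]$, and deflation can remove them. The next result shows that the alternative persists if~\eqref{eq:conv} is allowed to fail in $k$ directions.

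\begin{proposition}\label{prop:outliers}
Suppose~\eqref{eq:range} holds. Let $(K,G)$ be the direct sum of $\ell=16k+1$ copies of the pair of \S\ref{sec:instance}. Let $M\succ0$ satisfy the inequalities in~\eqref{eq:conv} on a subspace $V$ of codimension at most $k$ in $\nullspace(G)$. If $\wid(M)\le N/(224\alpha)$, then~\eqref{eq:lower} holds.
\end{proposition}
\begin{proof}
Let $w=\wid(M)$. For each copy, apply Lemma~\ref{lem:separator} with $s=8$ to its $a$-variables in the graph of $M$. The union $S$ of these separators has at most $7w\ell$ elements. Hence at least $\ell/2$ copies contain at most $14w\le N/(16\alpha)$ elements of $S$. For each such copy $j$, define $g_j$ as in Lemma~\ref{lem:test}, supported on that copy.

Give independent uniform signs to the components left by removing $S$, and let $g_j'$ be the signed version of $g_j$. The contributions of the components to $c^\top a_j$ lie in $[0,1/8]$ and sum to at most one. Thus $\mathbb E(c^\top a_j')^2\le1/8$, and $|c^\top a_j'|\le1/2$ with probability at least $1/2$. Fix signs for which this holds on a set $J$ of at least $\ell/4>4k$ of these copies.

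Lemma~\ref{lem:test} gives vectors $x_j,x_j',\bar v_j,\bar v_j'\in\nullspace(G)$ for $j\in J$. For $\xi\in\mathbb R^J$, put $x=\sum_j\xi_jx_j$, and define $x',g,g',v,v',\bar v,\bar v'$ with the same coefficients. The requirement $x,x',\bar v,\bar v'\in V$ imposes at most $4k$ homogeneous linear conditions, so some unit vector $\xi$ meets it. Since $K$ is block diagonal and $\sum_j\xi_j^2=1$, the combined vectors satisfy~\eqref{eq:test}. They also satisfy~\eqref{eq:flip}, $|\bar v|=|v|$ and $|\bar v'|=|v'|$. The last paragraph of the proof of Theorem~\ref{thm:lower} applies~\eqref{eq:conv} only to $x,x',\bar v,\bar v'$, so it gives~\eqref{eq:lower}.\qed
\end{proof}

\subsection{Discussion}\label{sec:lower:discussion}
Theorem~\ref{thm:lower} covers all values of $\gamma$, all weights $D$, all orderings and all diagonal scalings at once, as well as formulas not yet proposed. By Lemma~\ref{lem:omega}(iii), it also covers larger positive definite systems that contain a convexification as a principal block, such as the doubly augmented system of~\cite{forsgren2007}.

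It has three limits. First, the proof uses the given coordinates. It says nothing after a nondiagonal change of variables, or about a larger matrix that has a convexification only as a Schur complement. Extra vertices are a known device in combinatorial preconditioning~\cite{bern2006}, and they may help here too. Second, the width measures symbolic fill, so sparse incomplete factors that are never multiplied out are not covered. Third, Proposition~\ref{prop:outliers} bounds the number of outlying eigenvalues. It does not bound the number of Krylov iterations, since the outliers could be clustered.

\section{Attaining the lower bound}
We now show that the dependence on $\lambda$, $\nu$ and the front size in Theorem~\ref{thm:lower} is the right one.

\subsection{A polynomial convexification strategy}
Let $\Pi$ be the orthogonal projector onto $\nullspace(G)$. Apart from its penalty term, Fletcher's Hessian is $\Pi K+K\Pi-K$~\cite[Eq.~(4.6b)]{estrin2020}. We replace $\Pi$ by a Chebyshev polynomial in $G^\top G$. This device is familiar from decay estimates for inverses~\cite{demko1984} and from first-order methods with affine constraints~\cite{salim2022}.

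Let $T_k$ be the Chebyshev polynomial of degree $k$. For an integer $r\ge0$, define
\[
  \pi_r(s):=T_{2r}\Big(\frac{1+\theta^2-s}{2\theta}\Big)\Big/\,T_{2r}\Big(\frac{1+\theta^2}{2\theta}\Big)\;,\qquad P_r:=\pi_r(G^\top G)\;,
\]
and
\begin{equation}\label{eq:Mr}
  M_r:=P_rK+KP_r-K+\gamma_rG^\top G\;,\qquad
  \gamma_r:=\frac{10+16\,\theta^{4r}\nu/\lambda}{(1-\theta)^2}\;.
\end{equation}
For $r=0$ we recover the matrix $K_\gamma$ of HyKKT, with $\gamma=\gamma_0$.

The matrix $M_r$ can take the place of $K_\gamma$ in that method. Write $\pi_r(s)=1+s\psi(s)$ and $X=\psi(GG^\top)GK+\frac12\gamma_rG$. Then $M_r=K+G^\top X+X^\top G$, and~\eqref{eq:kkt} is equivalent to
\[
  \begin{bmatrix}M_r&G^\top\\ G&0\end{bmatrix}
  \begin{bmatrix}d_x\\ d_y-Xd_x\end{bmatrix}
  =\begin{bmatrix}r_1+X^\top r_2\\ r_2\end{bmatrix}\;.
\]
One factorizes $M_r$ and applies the conjugate gradient method to $GM_r^{-1}G^\top$.

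\begin{theorem}[Properties of $M_r$]\label{thm:upper}
Suppose conditions (a) and (b) of Assumption~\ref{hyp:class} hold. Then:
\begin{enumerate}
\item[(i)] $M_r$ is an exact convexification, and $\cond(M_r)\le12\gamma_r/\lambda$.
\item[(ii)] $\cond(GM_r^{-1}G^\top)\le3$.
\item[(iii)] $\wid(M_r)$ is at most the width of $\graph$ times the largest size of a ball of radius $r$ in $\graph$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $x=z+y$ with $z=\Pi x$. We have $\pi_r(0)=1$, and on the interval $[(1-\theta)^2,(1+\theta)^2]$,
\[
  |\pi_r|\le\varepsilon:=\frac2{\theta^{2r}+\theta^{-2r}}\le\min(1,2\theta^{2r})\;.
\]
Hence $P_rz=z$ and $\|P_ry\|\le\varepsilon\|y\|$. Expanding~\eqref{eq:Mr} gives
\begin{equation}\label{eq:expand}
  x^\top M_rx=z^\top Kz+\gamma_r\|Gy\|^2+2(P_ry)^\top Kz+(2P_ry-y)^\top Ky\;.
\end{equation}
Taking $y=0$ shows that $M_r$ agrees with $K$ on $\nullspace(G)$.

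The last term of~\eqref{eq:expand} is at most $3\|y\|^2$ in absolute value. To bound the third term, note that $(I-K)(K+\nu I)\succeq0$, that is, $K^2\preceq(1-\nu)K+\nu I$. Therefore $\|Kz\|^2\le(1+\nu/\lambda)\,z^\top Kz$, and
\[
  2\,|(P_ry)^\top Kz|\le\tfrac12z^\top Kz+2\varepsilon^2(1+\nu/\lambda)\|y\|^2\;.
\]
By the choice of $\gamma_r$,
\[
  \big(3+2\varepsilon^2(1+\nu/\lambda)\big)\|y\|^2\le\big(5+8\theta^{4r}\nu/\lambda\big)\|y\|^2\le\tfrac12\gamma_r\|Gy\|^2\;.
\]
With $M_\star:=\Pi K\Pi+\gamma_rG^\top G$, we have shown that
\[
  \tfrac12M_\star\preceq M_r\preceq\tfrac32M_\star\;.
\]
The matrix $M_\star$ is block diagonal with respect to $\nullspace(G)$ and its orthogonal complement. Its eigenvalues lie in $[\lambda,4\gamma_r]$, which proves (i). It also satisfies $GM_\star^{-1}G^\top=\gamma_r^{-1}I$, which proves (ii).

For (iii), take an optimal tree decomposition of $\graph$ and enlarge each bag by all vertices within distance $r$ of it. A vertex lies in an enlarged bag exactly when the original bag meets the ball of radius $r$ around that vertex. The ball is connected, so these bags form a subtree. Since $\pi_r$ has degree $2r$, an off-diagonal nonzero of $M_r$ joins two vertices linked by a path of length at most $2r+1$. Some original bag contains a middle edge of this path, and its enlargement contains both ends. The enlarged bags thus form a tree decomposition of the graph of $M_r$.\qed
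\end{proof}

\subsection{The optimal trade-off}
\begin{theorem}\label{thm:tradeoff}
Let $0<\lambda\le1/3$, $0\le\nu\le1$ and $w\ge w_0^2$. With $\beta$ as in~\eqref{eq:beta}, put
\[
  \kappa_\star:=\frac1\lambda+\frac{\nu}{\lambda^2w^\beta}\;.
\]
\begin{enumerate}
\item[(i)] Every pair in $\class(\lambda,\nu)$ has an exact convexification $M$ with $\wid(M)\le w$ and $\cond(M)=O(\kappa_\star)$.
\item[(ii)] There is a pair in $\class(\lambda,\nu)$ for which every $\alpha$-convexification $M$ with $\wid(M)\le w$ has $\omega(M)=\Omega(\kappa_\star)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $r=\lfloor\log_b(w/w_0^2)\rfloor$. Theorem~\ref{thm:upper} gives $\wid(M_r)\le w_0^2b^r\le w$. As $\theta^{4r}=b^{-r\beta}\le(bw_0^2/w)^\beta$, it also gives $\cond(M_r)=O(\kappa_\star)$.

(ii) First take $n=3$, $G=[\,0\ \ 0\ \ 1\,]$ and $x^\top Kx=\frac12(x_1+x_2)^2+\frac\lambda2(x_1-x_2)^2$. This pair lies in $\class(\lambda,\nu)$. The vectors $(1,\pm1,0)$ show that all its $\alpha$-convexifications have $\omega(M)\ge1/(\alpha\lambda)$.

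Now let $N$ be the least power of $b$ with $N\ge16\alpha w$, so that $N\le16\alpha bw$. If~\eqref{eq:range} fails, then $\nu/(\lambda w^\beta)=O(1)$. In that case $\kappa_\star=O(1/\lambda)$, and the three-variable pair suffices. If~\eqref{eq:range} holds, then $\kappa_\star=O(\nu\lambda^{-2}w^{-\beta})$, and the claim follows from Proposition~\ref{prop:instance} and Theorem~\ref{thm:lower}.\qed
\end{proof}

The two theorems have the following consequences.
\begin{enumerate}
\item The squaring is caused by negative curvature. It disappears when $\nu=O(\lambda)$, and in particular when $K\succeq0$.
\item Fill-in buys little unless $G$ is very well conditioned. For $b=2$ and $\theta=99/101$, which corresponds to $\cond(G)\le100$, we get $\beta\approx0.115$. Fronts a thousand times larger reduce the second term of $\kappa_\star$ by a factor of about $2.2$.
\item Trees are harder than meshes in this respect. Theorem~\ref{thm:upper} gives $\cond(M_r)=O(1/\lambda)$ for some $r=O(\log(1/\lambda))$ on any graph. If the balls of $\graph$ grow polynomially, this multiplies the width only by a power of $\log(1/\lambda)$.
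\end{enumerate}

\section{Consequences in finite precision}

\subsection{The smallest resolvable curvature}
Storing a matrix already perturbs its entries by a relative amount up to $\epstol$. A condensed-space method reads a failed Cholesky factorization as a sign of wrong inertia and responds by regularizing. We therefore ask when definiteness survives all perturbations of this size.

\begin{corollary}\label{cor:precision}
In the setting of Theorem~\ref{thm:tradeoff}, let
\[
  \lambda_\star:=\epstol+\sqrt{\nu\,\epstol/w^\beta}\;.
\]
There are constants $c_1,c_2>0$, depending only on $\theta,b,w_0,\alpha$, with the following properties.
\begin{enumerate}
\item[(i)] If $\lambda\ge c_1\lambda_\star$, every pair in $\class(\lambda,\nu)$ has an exact convexification $M$ of width at most $w$ that stays positive definite under all symmetric perturbations with $\|\Delta M\|\le\epstol\|M\|$.
\item[(ii)] If $\lambda\le c_2\lambda_\star$, there is a pair in $\class(\lambda,\nu)$ for which every $\alpha$-convexification $M$ of width at most $w$ loses positive definiteness under some symmetric perturbation with both $|\Delta M|\le\epstol|M|$ and $\|\Delta M\|\le\epstol\|M\|$.
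\end{enumerate}
\end{corollary}
\begin{proof}
If $\lambda\ge c_1\lambda_\star$, then $\epstol\kappa_\star\le1/c_1+1/c_1^2$. For large $c_1$, Theorem~\ref{thm:tradeoff}(i) gives $\epstol\,\cond(M)<1$. If $\lambda\le c_2\lambda_\star$ with $c_2\le1/2$, then $\lambda$ is at most $2c_2$ times one of the two terms of $\lambda_\star$, so $\epstol\kappa_\star\ge1/(2c_2)$. For small $c_2$, Theorem~\ref{thm:tradeoff}(ii) gives $\omega(M)\ge1/\epstol$, and Lemma~\ref{lem:omega}(ii) applies.\qed
\end{proof}

Take $\nu=1$, a bounded $w$, $\alpha=3$ and $\lambda=c_2\lambda_\star$. If a positive definite $M$ satisfies $|z^\top(M-K)z|\le\frac\lambda2\|z\|^2$ on $\nullspace(G)$, then $2M$ is a $3$-convexification. So, for the pair in (ii), any matrix of width at most $w$ that is safely positive definite changes the reduced Hessian by $\Omega(\sqrt{\epstol})$. Yet the KKT matrix has condition number only $O(1/\sqrt{\epstol})$.

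\subsection{Behavior along a central path}
The instance of \S\ref{sec:instance} contains the small parameters $\lambda$ and $\eta$. An IPM can generate them by itself from fixed data. Fix $L$, put $C=72\alpha N^\beta$ and $\rho=(1+12\alpha)^{-1/2}$, and consider the following program in $x=(a,f,p,q)$ and $\zeta\in\mathbb R^N$:
\begin{equation}\label{eq:nlp}
\begin{aligned}
  \min_{x,\zeta}\quad&\tfrac16\big(\|a\|^2+\|t_{2L}\|^2-2\,t_{2L}^\top f\big)+\tfrac1{2C}\|\zeta\|^2\\
  \text{subject to}\quad&t_0=\diag(\zeta)\,a\;,\qquad t_j=\theta U_jt_{j-1}\quad(1\le j\le2L)\;,\\
  &\zeta\ge0\;,\qquad-1\le a,p,q\le1\;,\qquad-\rho\le f\le\rho\;.
\end{aligned}
\end{equation}

\begin{corollary}\label{cor:nlp}
The origin is a local minimizer of~\eqref{eq:nlp} at which the active constraint gradients are linearly independent. It is the limit of a central path with the following properties for all sufficiently small values of the duality measure $\Xi$.
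\begin{enumerate}
\item[(i)] The condensed KKT matrix has condition number $O(1/\Xi)$.
\item[(ii)] Every $\alpha$-convexification $M$ with $\wid(M)\le N/(16\alpha)$ satisfies
\[
  \omega(M)\ge\frac{1-\theta^2}{(108\,\alpha\,\Xi)^2N^\beta}\;.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Feasible points satisfy $\|t_{2L}\|\le\|\zeta\|\|a\|$. Minimizing over $\|a\|$ shows that the objective is at least $\|\zeta\|^2\big(\frac1{2C}-\frac16\|f\|^2\big)$, which is nonnegative near the origin. At the origin, the equality Jacobian is~\eqref{eq:G} with $\eta=0$ and with zero columns for $\zeta$. It has full row rank, and the only active inequalities are $\zeta\ge0$. This proves the first claim.

For a barrier parameter $\mu>0$, take $x=0$, $\zeta_i=\sqrt{C\mu}$ and zero equality multipliers. This point is stationary for the barrier problem, because the bounds on $x$ are symmetric and $\zeta_i/C=\mu/\zeta_i$. All complementarity products equal $\mu$, so $\Xi=\mu$.

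Set $\nu=1$ and $\lambda=2\mu$ in \S\ref{sec:instance}. Then~\eqref{eq:range} holds for small $\mu$, and $\eta^2=C\mu=\zeta_i^2$. The barrier adds the curvature $2\mu=\lambda$ to $a$, $p$ and $q$. It adds $2\mu/\rho^2=\lambda+\sigma^2/3$ to $f$. The condensed Hessian and the equality Jacobian are therefore
\[
  \diag\big(K,\tfrac2CI\big)\qquad\text{and}\qquad[\,G\ \ 0\,]\;,
\]
where $(K,G)$ is exactly the pair of \S\ref{sec:instance}. Since $\lambda\le2/C\le1$ for small $\mu$, part (i) follows from~\eqref{eq:condkkt}. The $x$-block of $M$ is an $\alpha$-convexification of $(K,G)$. Part (ii) follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:omega}(iii).\qed
\end{proof}

The program~\eqref{eq:nlp} violates strict complementarity and second-order sufficiency, so it does not contradict the estimate $\cond(K_\gamma)=\Theta(1/\Xi)$ of~\cite{pacaud2024}. It shows that no choice of convexification with small fronts extends this estimate to all degenerate programs. For this fixed program, the working range $\Xi\gg\epstol$ shrinks to $\Xi$ at least of order $\sqrt{\epstol}$. This is a statement about the matrices. It does not prevent a regularized method from reaching a small residual.

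\section{Conclusion}
We have determined the worst-case price of replacing an indefinite KKT system on a tree-like graph by a positive definite matrix in the same variables. With fronts of size $w$, the condition number $O(1/\lambda)$ becomes $\Theta(\lambda^{-1}+\nu\lambda^{-2}w^{-\beta})$. The loss needs neither dense constraints nor an ill-conditioned Jacobian, and HyKKT attains the optimal order for bounded fronts.

The resulting threshold $\sqrt{\epstol}$ has the same order as the tolerance $10^{-8}$ singled out in~\cite{pacaud2024}. Our constants are not optimized, however, and we do not claim that this mechanism explains any particular benchmark. The matrices $M_r$ have not been tested numerically. For worst-case guarantees beyond the threshold, the natural candidates are the methods that the lower bound leaves out: auxiliary variables, nondiagonal changes of variables, factored representations, indefinite or orthogonal factorizations, and higher precision.

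\end{document}
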